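# Adaptive Goodness-of-Fit Tests Attain the Detection Boundary under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of rare and weak effects from correlated Gaussian statistics. Published optimality results for goodness-of-fit tests require the correlations to be weak or specially structured. We show that one test of the digGOF type is optimal for every known correlation matrix. It applies Kolmogorov–Smirnov statistics to the marginal $p$-values, adapts over $O(\log n)$ truncation levels, and also includes the sum of the marginal statistics. The effects have random locations and an arbitrary unknown distribution, with no symmetry of signs required. The number of effects this test needs is within a power of $\log n$ of the number needed by the oracle likelihood ratio test, so it attains the sharp detection boundary. We also give a formula for the boundary in which the correlation matrix and the effect distribution enter separately. Explicit boundaries follow for long-range and block correlations. The Higher Criticism and its generalized version do not have this universal optimality.

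## 1. Introduction

Goodness-of-fit tests are a standard tool for detecting rare and weak signals. For $n$ independent Gaussian statistics, suppose $n^{1-\alpha}$ means equal $\sqrt{2r\log n}$ and the others vanish. Detection is possible when $r>\rho(\alpha)$ and impossible when $r<\rho(\alpha)$, where

$$
\rho(\alpha)=\begin{cases}(\alpha-1/2)_+, & \alpha\le 3/4,\\ (1-\sqrt{1-\alpha})^2, & 3/4<\alpha<1.\end{cases}
$$

The Higher Criticism (HC) attains this boundary without knowing $\alpha$ or $r$ (Ingster, 1997; Donoho and Jin, 2004). Cai and Wu (2014) extended the boundary and its attainment to general effect distributions.

For correlated data, Zhang and Wu (2018) studied the generalized goodness-of-fit (gGOF) statistics $\sup_{\mathcal R}f(i/n,P_{(i)})$, where $\mathcal R$ truncates the ordered $p$-values. They observed that marginal model-fitting is the innovated transformation (IT) of joint model-fitting. Their digGOF applies the IT and then takes the smallest null $p$-value over several choices of $f$ and $\mathcal R$. Its purpose is to retain power whatever the correlation structure and signal pattern. Their optimality theorem, however, concerns a single HC statistic under rapidly decaying Toeplitz correlation.

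Other sharp results are similarly restricted. Hall and Jin (2010) treated polynomial decay and one family of strongly dependent Toeplitz matrices. Ingster et al. (2010), Arias-Castro et al. (2011), Wu et al. (2014) and Barnett et al. (2017) treated designs in which almost all pairs of covariates are nearly orthogonal. Kotekal and Gao (2021) found minimax rates, up to constants, under equal and group correlations. Abdalla et al. (2026) determined Gaussian detection radii up to constants under regularity conditions. For arbitrary correlation, Jin et al. (2026) bounded the type I errors of maximum and hybrid tests, leaving the HC aside because of its difficulty.

This paper proves that a digGOF attains the sharp detection boundary with no assumption on the correlation matrix (Theorem 2). The likelihood ratio is a sum over all configurations of the signals. Nevertheless, the ordered marginal $p$-values and one linear statistic reach the same boundary, and they do so for all effect distributions simultaneously.

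The proof has two parts. The first is a maximal inequality for small $p$-values under any Gaussian correlation. The second shows that signals which are rare relative to the correlations have effects that accumulate, for most realizations of the noise. Both parts use first absolute moments, because under strong correlation variances can be dominated by rare events.

Section 2 specifies the model. Section 3 presents the test and the main results, and Section 4 applies them to particular correlation structures. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Models of Hypotheses

Let $\Sigma$ be a known $n\times n$ correlation matrix, possibly singular. The input statistics are

$$
T=(T_1,\dots,T_n)\sim N(\Sigma\beta,\Sigma).\tag{1}
$$

In Gaussian linear regression with known variance, (1) is the exact law of the marginal-fitting statistics. Here $\Sigma$ is the correlation matrix of the covariates after the control covariates are projected out, and $\beta$ contains the standardized coefficients. The number of covariates may exceed the sample size.

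In the Gaussian mean model $N(\mu,\Omega^{-1})$, the IT also gives (1), with $\Sigma_{ij}=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ and $\beta_j=\sqrt{\Omega_{jj}}\,\mu_j$.

We test

$$
H_0:\beta=0\qquad\text{versus}\qquad H_1:\beta=\sum_{k=1}^K b_ke_{j_k}.\tag{2}
$$

The locations $j_k$ are uniform on $\{1,\dots,n\}$, the effects $b_k$ have law $G\ne\delta_0$, and all are independent of each other and of the noise. When $K=o(\sqrt n)$, the locations are distinct with probability tending to one. Thus (2) is then asymptotically the random-support model of Hall and Jin (2010) and Zhang and Wu (2018).

Our only assumption on $G$ is that the effects are weak: $|b_k|\le A=a\sqrt{\log n}$ for a fixed constant $a\ge2$. They may all be positive. Throughout, $c$ and $C$ are positive constants depending only on $a$, and $n$ exceeds a constant depending only on $a$.

## 3. The digGOF under Arbitrary Correlation

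We first define the test, then bound its null fluctuations, and finally state its optimality.

### 3.1 Adaptation to the Truncation Level

Write $u(t)=2\bar\Phi(t)$, so that the two-sided $p$-values are $P_j=u(|T_j|)$. Let $\hat F$ be their empirical distribution function. Put $t_k=k/\sqrt{\log n}$ and $L=\lceil2\log n\rceil$. The truncated Kolmogorov–Smirnov statistics are

$$
S_k=\max_{i:\,P_{(i)}\le u(t_k)}\Big(\frac in-P_{(i)}\Big)_+=\sup_{0\le s\le u(t_k)}\{\hat F(s)-s\},\qquad k=0,\dots,L,
$$

where an empty maximum is zero.

Let $\mathcal S$ be any collection of $M$ statistics containing $S_0,\dots,S_L$ and the summational statistic $|\sum_jT_j|$. Other statistics, such as the HC, may be added. With $p_S(s)=\mathbb P_0(S\ge s)$, the omnibus statistic is

$$
S_o=\min_{S\in\mathcal S}p_S(S).\tag{3}
$$

The *digGOF at level $\eta$* rejects when $S_o\le s_o$. Here $s_o\ge\eta/M$ is any cutoff with type I error at most $\eta$. The Bonferroni cutoff $\eta/M$ qualifies. The test depends on neither $K$ nor $G$, and its null distribution can be simulated from $N(0,\Sigma)$.

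### 3.2 Null Fluctuations under Dependence

The correlation matrix enters through the function

$$
R(t)=\frac1n\,\mathbb E_0\Big(\sum_{i,j}\Sigma_{ij}^2\,\mathbf 1\{|T_i|\ge t,\ |T_j|\ge t\}\Big)^{1/2},\qquad t\ge0.\tag{4}
$$

Thus $nR(t)$ is the expected Frobenius norm of the correlation matrix of the statistics that exceed $t$ under $H_0$.

**Theorem 1.** *For every $\Sigma$ and every $t\ge0$ with $u(t)\ge n^{-3}$,*

$$
\mathbb E_0\sup_{s\le u(t)}|\hat F(s)-s|\le C(\log n)^3R(t).
$$

Delattre and Roquain (2016) obtained limit theorems for Gaussian empirical processes under weak correlation. Theorem 1 applies to any correlation and far into the tail. The expectation in (4) is outside the square root, which limits the contribution of rare large clusters.

### 3.3 The Detection Boundary

The effect distribution enters through its mean and the function

$$
h(t)=\int b^2e^{-b^2/2}\cosh(bt)\,dG(b).
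$$

Define

$$
D=|\mathbb Eb_1|\,\frac{(\mathbf 1^\top\Sigma\mathbf 1)^{1/2}}{n}+\sup_{t\ge0}h(t)R(t).\tag{5}
$$

**Theorem 2.** *Consider (1) and (2) with arbitrary $\Sigma$, $K$ and $G$.*

1. *For every test, the type I and type II errors sum to at least $1-CKD\log n$.*
2. *Let $M/n\le\eta<1$. If $KD\ge(M/\eta)^{60}$, the digGOF at level $\eta$ has type II error at most $C\eta/M$.*

Three remarks explain the theorem. First, fix $\eta$ and take $M=O(\log n)$. Suppose some test, even one that knows $K$ and $G$, has an error sum bounded away from one with $K$ signals. Then the digGOF has power tending to one with $K(\log n)^{62}$ or more signals.

Secondly, the logarithmic factor does not affect the phase diagram. If $K=n^{1-\alpha}$ and $D=n^{-d+o(1)}$, every test is asymptotically powerless for $\alpha>1-d$, and the digGOF has asymptotically full power for $\alpha<1-d$. Sparse and dense alternatives are both covered.

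Thirdly, the summational statistic is used only for the first term of (5). It can be omitted when $G$ has mean zero.

## 4. Examples of Correlation Structures

In this section $K=\lfloor n^{1-\alpha}\rfloor$ with $1/2<\alpha<1$, and $|b_k|=\sqrt{2r\log n}$ with $0<r\le1$. The probability of a positive sign is fixed. We call the signs *balanced* when it is $1/2$.

### 4.1 Explicit Boundaries

A number $r^*$ is the *detection boundary* if all tests are asymptotically powerless for $r<r^*$ and the digGOF has asymptotically full power for $r>r^*$. We take $\eta$ fixed and $M=O(\log n)$.

**Theorem 3.**

1. *For every sequence of correlation matrices, the digGOF has asymptotically full power when $r>\rho(\alpha)$.*
2. *Let $\Sigma_{ij}=(1+|i-j|)^{-\gamma}$ with any $\gamma>0$. Put $\alpha_0=1-\gamma$ for balanced signs and $\alpha_0=1-\gamma/2$ otherwise. The detection boundary is $\rho(\alpha)$ for $\alpha>\alpha_0$ and zero for $\alpha<\alpha_0$.*
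3. *Let $\Sigma$ consist of $n^{1-\kappa+o(1)}$ independent blocks of equal size, with $0<\kappa<1$ and fixed within-block correlation $\rho_0\in(0,1]$. The detection boundary is*
$$
\min\Big\{\rho(\alpha),\ \frac{1-\kappa}{\rho_0}\,\rho\Big(\frac{\alpha-\kappa}{1-\kappa}\Big)\Big\}.
$$

Part 1 says that independence is least favorable in this phase diagram, although correlated effects can cancel. Part 2 covers the polynomial-decay model in the simulations of Zhang and Wu (2018), including its long-range cases. Part 3 is a model for long haplotype blocks.

### 4.2 Comparison with the HC and the GHC

The HC is the supremum of $\hat F(s)-s$ divided by its standard deviation under independence. The generalized HC (GHC) of Barnett et al. (2017) uses the true null standard deviation. We take both suprema over $0<s\le1/2$. Hall and Jin (2008) showed that strong dependence can damage the HC. The next result shows that correcting the variance and calibrating exactly do not restore optimality.

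**Theorem 4.** *Suppose $\lceil n^\kappa\rceil$ of the statistics are identical, and all other off-diagonal correlations are zero. Let $1/2<\kappa<\alpha\le3/4$ and*

$$
\alpha-1/2<r<\alpha+\kappa-1.
$$

*At any fixed exact level $\eta<1/2$, the powers of the HC and the GHC tend to $\eta$, while the power of the digGOF tends to one.*

## 5. Discussion

Marginal fitting and adaptation over truncation levels were proposed by Zhang and Wu (2018) as a robust strategy. Theorem 2 shows that, together with the summational statistic, they are optimal for every design. Theorem 4 shows that the two usual normalizations cannot replace this adaptation.

The result has several limitations. The locations are random, and the standardized effects are independent of them. We make no minimax claim over fixed supports. The statistics are exactly Gaussian with known correlation, so generalized linear models would need a further approximation argument. Finally, we have not optimized the exponent 60. The theorem identifies the boundary but does not give useful sample size calculations.

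## Appendix A: Proofs

Choose unit vectors $x_1,\dots,x_n$ with $\langle x_i,x_j\rangle=\Sigma_{ij}$. We may write $T_j=\langle x_j,Y\rangle$, where $Y=Z$ is standard Gaussian under $H_0$. Under $H_1$,

$$
Y=Z+\theta,\qquad \theta=\sum_{k\le K}w_k,\qquad w_k=b_kx_{j_k}.
$$

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The vector $\tilde Z$ is an independent copy of $Z$, and $\xi$ is an independent $N(0,1)$ variable. We repeatedly use the identity

$$
\Big\|\sum_jc_jx_jx_j^\top\Big\|^2=\sum_{i,j}\Sigma_{ij}^2c_ic_j.\tag{6}
$$

It shows that the norm increases with nonnegative coefficients $c_j$.

Three classical inequalities are needed.

**(P)** For a smooth Euclidean-valued $f$ such that $f(Z)$ and $\nabla f(Z)$ are integrable, $\mathbb E|f(Z)-\mathbb Ef(Z)|\le2\,\mathbb E\|\nabla f(Z)\|$ (Pisier, 1986).

**(E)** For a convex real function $f$, the map $t\mapsto\Phi^{-1}(\mathbb P(f(Z)\le t))$ is concave (Ehrhard, 1983).

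**(G)** For integrable random variables $\xi_1,\dots,\xi_n$ and unit vectors $u_j$ in a Hilbert space,

$$
\mathbb E\Big\|\sum_j\xi_ju_j\Big\|\le C\max_{I\subset\{1,\dots,n\}}\mathbb E\Big|\sum_{j\in I}\xi_j\Big|.
$$

This is Grothendieck's inequality for operators from $\ell_\infty^n$ to $L^1$ (see Pisier, 2012).

### Proof of Theorem 1

We use a second-order form of the usual Gaussian covariance interpolation. For square-integrable $f$ and $0<\varepsilon<1$, put

$$
\mathcal L_\varepsilon f(z)=\mathbb E\big[f(\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,\tilde Z)(\tilde Z\tilde Z^\top-I)\big].
$$

If $f$ lies in the Hermite chaos of degree $k$, integration by parts gives $\mathcal L_\varepsilon f=\varepsilon(1-\varepsilon)^{(k-2)/2}\nabla^2f$. On this chaos, $\mathbb E\langle\nabla^2f,\nabla^2\psi\rangle=k(k-1)\mathbb Ef\psi$, and different degrees are orthogonal. Also $\int_0^1\varepsilon(1-\varepsilon)^{k-2}d\varepsilon=1/\{k(k-1)\}$ for $k\ge2$. Hence, for even $f$ with mean zero,

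$$
\mathbb Ef(Z)\psi(Z)=\int_0^1\mathbb E\langle\mathcal L_\varepsilon f(Z),\mathcal L_\varepsilon\psi(Z)\rangle\,\frac{d\varepsilon}{\varepsilon}.\tag{7}
$$

Bessel's inequality gives $\|\mathcal L_\varepsilon\psi(z)\|^2\le2\,\mathbb E\psi^2(\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,\tilde Z)$.

Write $u=u(t)$, and note that $R(t)\ge u/n\ge n^{-4}$. Partition $(0,u]$ into at most $2n$ intervals $I$, and let

$$
f_I(Z)=\frac1n\sum_j\big(\mathbf 1\{P_j\in I\}-|I|\big).
$$

Apply (7) to $f_I$ and $\psi_I=f_I/(\sum_{I'}f_{I'}^2)^{1/2}$, with $0/0=0$. Since $\sum_I\psi_I^2\le1$, summation and Cauchy–Schwarz give

$$
\mathbb E\max_I|f_I|\le\sqrt2\int_0^1\Delta(\varepsilon)\frac{d\varepsilon}\varepsilon,\qquad
\Delta(\varepsilon)=\mathbb E\Big(\sum_I\|\mathcal L_\varepsilon f_I(Z)\|^2\Big)^{1/2}.\tag{8}
$$

Put $y_\varepsilon=\sqrt{1-\varepsilon}\,y+\sqrt\varepsilon\,\xi$. Then

$$
\mathcal L_\varepsilon f_I(Z)=\frac1n\sum_jd_I(T_j)x_jx_j^\top,\qquad
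d_I(y)=\mathbb E\big[\mathbf 1\{u(|y_\varepsilon|)\in I\}(\xi^2-1)\big].
$$

We bound $\Delta$ in two ways. Truncating $|\xi^2-1|$ at $C\log n$ shows that

$$
d(y):=\sum_I|d_I(y)|\le C\log n\;\mathbb P(|y_\varepsilon|\ge t)+n^{-4}.
$$

By (6), $\Delta(\varepsilon)\le\mathbb E\|n^{-1}\sum_jd(T_j)x_jx_j^\top\|$. The vector $\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,\tilde Z$ is standard Gaussian, so Jensen's inequality over $\tilde Z$ yields

$$
\Delta(\varepsilon)\le CR(t)\log n.\tag{9}
$$

For the second bound, let $y$ be standard normal and independent of $\xi$. The variables $y+y_\varepsilon$ and $y-y_\varepsilon$ are independent, with variances at least $2$ and at most $2\varepsilon$. A given point therefore lies between $y$ and $y_\varepsilon$ with probability at most $C\sqrt\varepsilon$. The indicator in $d_I$ has at most four jumps. Subtracting its value at $y$ does not change $d_I(y)$, so Cauchy–Schwarz gives $\mathbb E|d_I(y)|\le C\varepsilon^{1/4}$. Thus $\Delta(\varepsilon)\le Cn\varepsilon^{1/4}$.

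Use this bound in (8) for $\varepsilon\le n^{-20}$, and use (9) otherwise. We obtain

$$
\mathbb E\max_I|f_I|\le Cn^{-4}+CR(t)(\log n)^2\le CR(t)(\log n)^2.
$$

Finally, apply this to the dyadic partitions of $(0,u]$ at levels $0,\dots,\lceil\log_2n\rceil$. At a point $s$ of the finest grid, $(0,s]$ is a union of at most one interval from each level. Between grid points, monotonicity of $\hat F$ gives an additional error of at most $u/n\le R(t)$. ∎

### Proof of Theorem 2

Let $\pi$ be the law of $w_1$. Put

$$
m=\mathbb Ew_1,\qquad Q=\mathbb Ew_1w_1^\top,\qquad \ell_v(z)=e^{\langle v,z\rangle-|v|^2/2},\qquad U(z)=\int\ell_v(z)\,d\pi(v).
$$

The first term of (5) equals $|m|$. With $g(t)=\int e^{-b^2/2}\cosh(bt)\,dG(b)$, define

$$
V(z)=\frac{U(z)+U(-z)}2-1=\frac1n\sum_j\{g(\langle x_j,z\rangle)-1\},\qquad H=\mathbb E\|\nabla^2V(Z)\|.
$$

Since $g''=h$, we have $\nabla^2V(z)=n^{-1}\sum_jh(\langle x_j,z\rangle)x_jx_j^\top$. Jensen's inequality, the triangle inequality and (6) give

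$$
\frac{\mathbb Eb_1^2}{\sqrt n}\le\|Q\|\le H\le A^2,\qquad H\le\mathbb E\|\nabla^2U(Z)\|\le2H.\tag{10}
$$

Moreover,

$$
\sup_th(t)R(t)\le H\le C\log n\,\sup_th(t)R(t).\tag{11}
$$

The first inequality holds because $h$ is even and increases on $[0,\infty)$. For the second, let $t^*=(a+3)\sqrt{\log n}$, and extend $t_k=k/\sqrt{\log n}$ to all $k\ge0$. Since $h(t_{k+1})\le e^ah(t_k)$,

$$
h(y)\mathbf 1\{|y|\le t^*\}\le e^a\sum_{k:\,t_k\le t^*}h(t_k)\mathbf 1\{|y|\ge t_k\}.
$$

This sum has $O(\log n)$ terms. The remaining contribution to $H$ is at most $\mathbb E[h(\xi);|\xi|>t^*]\le n^{-4}\mathbb Eb_1^2\le H/2$. This proves (11).

**Part 1.** Adding an independent vector cannot increase total variation distance. Adding the signals one at a time therefore bounds the distance between $Z$ and $Z+\theta$ by $K\,\mathbb E|U(Z)-1|/2$. Since $\mathbb E\nabla U(Z)=m$, two applications of (P) give

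$$
\mathbb E|U(Z)-1|\le C(|m|+H)\le CD\log n.
$$

This proves Part 1.

**Part 2.** We first prove two lemmas. The use of (E) in the first follows Paouris and Valettas (2018).

**Lemma 1.** *Let $X=X(Z)$ be a convex function of $Z$ with mean zero, and suppose $\tau=\mathbb EX_->0$. Then $\mathbb EX_-^2\le81\tau^2$, and $\mathbb P(|X|\le\varepsilon\tau)\le C\varepsilon$ for $0<\varepsilon\le1/4$.*

*Proof.* By (E), $X$ has the law of $\psi(\xi)$ for a convex nondecreasing function $\psi$. Since $\mathbb EX_+=\mathbb EX_-=\tau$, we have $\psi(0)\ge-2\tau$ and $\psi(1)\le\tau/\bar\Phi(1)\le7\tau$. Convexity gives $\psi(y)\ge-\tau(2+9y_-)$, which proves the first claim.

The Paley–Zygmund inequality now gives $\mathbb P(X\le-\tau/2)\ge1/324>\Phi(-3)$. Hence $\psi(-3)\le-\tau/2$. The set $\{|\psi|\le\varepsilon\tau\}$ is an interval $[y_1,y_2]$ with $y_1>-3$. To the right of $y_1$, the slope of $\psi$ is at least $\tau/\{4(y_1+3)\}$. The Gaussian measure of the interval is therefore at most $8\varepsilon(y_1+3)\sup_{y\ge y_1}\phi(y)\le C\varepsilon$. ∎

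Let $q(x)=e^x-1-x$. For a finite measure $\nu$ with bounded support, define

$$
B(z,y)=\int q(\langle v,y\rangle)\ell_v(z)\,d\nu(v),\qquad
W(z,y)=\int_{\langle v,y\rangle\ge1}e^{\langle v,y\rangle}\ell_v(z)\,d\nu(v).
$$

The next lemma says that the contributions of separate batches of signals add up.

**Lemma 2.** *Fix $z$ and $s>0$. Let $y_1,\dots,y_J$ be iid random vectors, and let $y$ be another random vector. Suppose that for $\nu$-almost every $v$ and every $i$,*

$$
J\,\mathbb E\langle v,y_1\rangle^2\le\delta,\qquad \mathbb E[\langle v,y-y_i\rangle^2\mid y_i]\le16\delta.
$$

*If $\mathbb P(W(z,y_1)\ge s)\ge1/4$, then $B(z,y)\ge csJ$ with probability at least $1-C(\delta+1/J)$.*

*Proof.* Let $\mathcal V_i$ be the set of $v$ satisfying

$$
\langle v,y_i\rangle\ge1,\qquad|\langle v,y-y_i\rangle|\le\tfrac12,\qquad\langle v,y_l\rangle<1\ \text{ for all }l\ne i.
$$

These sets are disjoint. Given $y_i$, a fixed $v$ violates one of the last two conditions with probability at most $C\delta$. By Markov's inequality, $\mathcal V_i$ carries at least half of the integral $W(z,y_i)$, except with probability $C\delta$. Hence this fails for at most $J/16$ indices, except with probability $C\delta$.

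By Chebyshev's inequality, at least $J/8$ indices have $W(z,y_i)\ge s$, except with probability $C/J$. So at least $J/16$ indices have both properties. On $\mathcal V_i$ we have $\langle v,y\rangle\ge\langle v,y_i\rangle-1/2\ge1/2$, and therefore $q(\langle v,y\rangle)\ge ce^{\langle v,y_i\rangle}$. Since $q\ge0$ everywhere, summing over these indices proves the claim. ∎

Put $\Lambda=M/\eta$. Then $2\log n\le\Lambda\le n$ and $A^2\le C\Lambda$. We may assume that $\Lambda$ exceeds any fixed constant. We must show that the test accepts with probability at most $C/\Lambda$.

**Consequences of acceptance.** If the test accepts, then $p_S(S)>1/\Lambda$ for every $S\in\mathcal S$. Markov's inequality gives $S\le\Lambda\,\mathbb E_0S$.

Acceptance also implies $\max_j|T_j|<t_L$. Otherwise $S_L>0$, because $u(t_L)\le n^{-2}$, and then $p_{S_L}(S_L)\le nu(t_L)\le1/\Lambda$.

Let $f$ be either $g$ or $t\mapsto t^2\,\mathbb Eb_1^2$. We have

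$$
\frac1n\sum_jf(T_j)-\mathbb Ef(\xi)=\int_0^\infty f'(t)\{\hat F(u(t))-u(t)\}\,dt.
$$

On acceptance, the integrand is nonpositive for $t\ge t_L$. On $[t_k,t_{k+1}]$ with $k<L$, it is at most $Ct_Lf''(t_k)S_k$, since $0\le f'(t)\le tf''(t)$. Theorem 1 bounds the integral by $C\Lambda(\log n)^4\sup_tf''(t)R(t)$. Now use (11) and $R(t)\,\mathbb Eb_1^2\le R(0)\,\mathbb Eb_1^2=\|Q\|$. Acceptance implies

$$
V(Y)\le\Lambda^6H,\qquad Y^\top QY-\operatorname{tr}Q\le\Lambda^6\|Q\|,\qquad|\langle m,Y\rangle|\le\Lambda|m|.\tag{12}
$$

The last inequality comes from the summational statistic. In each of the following three cases, one inequality in (12) fails with probability at least $1-C/\Lambda$.

**Case 1: $K\|Q\|\ge\Lambda^{10}$.** Put $u_k=Q^{1/2}w_k$ and $r_0^2=\Lambda^7\|Q\|$. Then $\mathbb E|u_1|^2=\|Q\|^2$ and $|u_1|^2\le A^2\|Q\|$. We claim that

$$
\mathbb P(\theta^\top Q\theta\le r_0^2)=\mathbb P\Big(\Big|\sum_ku_k\Big|\le r_0\Big)\le C/\Lambda.\tag{13}
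$$

If $|\mathbb Eu_1|^2\ge\|Q\|^2/2$, then $r_0\le K|\mathbb Eu_1|/2$. Chebyshev's inequality bounds the probability by $8/K\le C/\Lambda$.

Otherwise, $d=u_1-u_2$ satisfies $\mathbb E|d|^2\ge\|Q\|^2$. Put $\chi(z)=\mathbb E[1-\cos(\langle z,d\rangle/r_0)]$. The characteristic function of $u_1$ at $z/r_0$ has squared modulus $1-\chi(z)$. Hence the probability in (13) is at most

$$
2\,\mathbb Ee^{-|\sum_ku_k|^2/(2r_0^2)}=2\,\mathbb Ee^{i\langle\tilde Z,\sum_ku_k\rangle/r_0}\le2\,\mathbb Ee^{-K\chi(\tilde Z)/2}.
$$

For fixed $d$, the inequalities $|d|/\Lambda\le|\langle\tilde Z,d\rangle|\le\Lambda|d|$ fail with probability at most $C/\Lambda$. When they hold, $1-\cos(\langle\tilde Z,d\rangle/r_0)\ge|d|^2/(3\Lambda^2r_0^2)$, because $\Lambda|d|\le r_0$. Markov's inequality with weights $|d|^2$ then gives, except with probability $C/\Lambda$,

$$
K\chi(\tilde Z)\ge\frac{K\,\mathbb E|d|^2}{6\Lambda^2r_0^2}\ge\frac\Lambda6.
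$$

This proves (13).

Given $\theta$, the statistic $Y^\top QY-\operatorname{tr}Q$ has mean $\theta^\top Q\theta$ and variance at most $2\|Q\|^2+4\|Q\|\theta^\top Q\theta$. By (13) and Chebyshev's inequality, it exceeds $\Lambda^7\|Q\|/2$ except with probability $C/\Lambda$. This violates (12).

**Case 2: $K\|Q\|<\Lambda^{10}$ and $K|m|\ge\Lambda^6$.** The statistic $\langle m,Y\rangle/|m|$ has mean at least $\Lambda^6$ and variance at most $1+K\|Q\|\le2\Lambda^{10}$. Chebyshev's inequality shows that it violates (12), except with probability $C/\Lambda^2$.

**Case 3: $K\|Q\|<\Lambda^{10}$ and $K|m|<\Lambda^6$.** Since $D\le|m|+H$, we have

$$
KH\ge\Lambda^{60}/2,\qquad\|Q\|\le2\Lambda^{-50}H.\tag{14}
$$

Put $\delta=\Lambda^{-4}$. We show in four steps that $V(Y)$ is large.

*Step 1: choosing a part of the signal distribution.* Let

$$
\mathcal A=\{v:\ Kv^\top Qv+K^2\langle v,m\rangle^2\le\delta\}.
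$$

Markov's inequality gives

$$
\pi(\mathcal A^c)\le\delta^{-1}\|Q\|\,(K\|Q\|+K^2|m|^2)\le2\Lambda^{16}\|Q\|.
$$

Define

$$
\xi_j=\frac1n\int b^2\,\mathbf 1\{bx_j\in\mathcal A\}\{\ell_{bx_j}(Z)-1-b\langle x_j,Z\rangle\}\,dG(b).
$$

Then

$$
\sum_j\xi_jx_jx_j^\top=\nabla^2U(Z)-\int_{\mathcal A^c}\ell_v(Z)vv^\top d\pi-\int_{\mathcal A}vv^\top d\pi-\int_{\mathcal A}\langle v,Z\rangle vv^\top d\pi.
$$

The three integrals have expected norms at most $A^2\pi(\mathcal A^c)$, $\|Q\|$ and $A\|Q\|$. For the last, the expected squared norm is $\iint_{\mathcal A^2}\langle v,v'\rangle^3d\pi\,d\pi\le A^2\|Q\|^2$. By (10) and (14), $\mathbb E\|\sum_j\xi_jx_jx_j^\top\|\ge H/2$.

Inequality (G) now supplies a set $I$ with $\mathbb E|\sum_{j\in I}\xi_j|\ge cH$. Retain a signal $bx_j$ with probability $(b^2/A^2)\mathbf 1\{j\in I,\ bx_j\in\mathcal A\}$, and let $\nu\le\pi$ be the resulting measure. It is carried by $\mathcal A$. The function

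$$
X(z)=\int\{\ell_v(z)-1-\langle v,z\rangle\}\,d\nu(v)
$$

is convex, and $X(Z)=A^{-2}\sum_{j\in I}\xi_j$. Both $X(Z)$ and $\nabla X(Z)$ have mean zero. By (6), (10) and (P),

$$
\tau:=\mathbb EX_-(Z)\ge cH/\Lambda,\qquad \mathbb E|\nabla X(Z)|+\mathbb E\|\nabla^2X(Z)\|\le CH.\tag{15}
$$

Use this $\nu$ in the definitions of $B$ and $W$. Since $q(x)\le x^2$ for $x\le1$,

$$
X(z+y)-X(z)=\langle\nabla X(z),y\rangle+B(z,y),\qquad B(z,y)\le y^\top\nabla^2X(z)y+W(z,y).\tag{16}
$$

Let $(\zeta_\lambda)_{\lambda\ge0}$ be the compensated compound Poisson process with jump measure $\nu$, independent of $Z$. Thus $\zeta_\lambda$ is the sum of the jumps up to time $\lambda$, minus $\lambda\int v\,d\nu$. It has mean zero and covariance at most $\lambda Q$. Set

$$
s=\delta\tau/4,\qquad\lambda_1=\Lambda^8/\tau,\qquad J_1=\lceil\Lambda^9\rceil,\qquad\lambda_2=J_1\lambda_1\le C\Lambda^{18}/H.
$$

By (14), $\lambda_2\|Q\|\le C\Lambda^{-32}$ and $K/\lambda_2\ge c\Lambda^{42}$.

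Call $z$ *regular* if $X(z)\ge-\tau/\delta$ and $|\nabla X(z)|+\|\nabla^2X(z)\|\le H/\delta$. By (15), $Z$ is regular except with probability $C\delta$. For regular $z$ and $\lambda\le2\lambda_2$, Markov's inequality gives

$$
\mathbb P\big(|\langle\nabla X(z),\zeta_\lambda\rangle|+\zeta_\lambda^\top\nabla^2X(z)\zeta_\lambda>s\big)\le\frac{H\sqrt{\lambda\|Q\|}}{\delta s}\le C\Lambda^{-7}\le\delta.\tag{17}
$$

For such $z$ and $\lambda$, (16) and (17) show that

$$
\mathbb P\big(X(z+\zeta_\lambda)-X(z)\ge2s\big)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\big(W(z,\zeta_\lambda)\ge s\big)\ge\tfrac14.\tag{18}
$$

*Step 2: noise values at which $X$ is negative.* Let $v_i$ be the jumps up to time $\lambda$, and put $\Gamma=(|\zeta_\lambda|^2-\sum_i|v_i|^2)/2$. The exponential formula for Poisson processes gives

$$
\mathbb E[\ell_{\zeta_\lambda}(z)e^{\Gamma}]=e^{\lambda X(z)}.
$$

The variable $2\Gamma$ is the compensated double Poisson integral of $\langle v,v'\rangle$. Its second moment is $2\lambda^2\iint\langle v,v'\rangle^2d\nu\,d\nu\le2\lambda^2\|Q\|^2$ (see Last and Penrose, 2017, for both formulas).

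Given the process, $\ell_{\zeta_\lambda}$ is the density of $Z+\zeta_\lambda$ relative to the law of $Z$. Splitting according to whether $\Gamma\ge-1$ yields

$$
\mathbb P\big(X(Z+\zeta_{\lambda_1})\le-2s\big)\le\lambda_1^2\|Q\|^2+e^{1-2s\lambda_1}\le C\delta.
$$

Outside a set of Gaussian measure $C\delta$, therefore, $z$ is regular and $\mathbb P(X(z+\zeta_{\lambda_1})>-2s)\ge1/2$.

Suppose such a point also has $X(z)\le-\delta\tau=-4s$. Then (18) applies at time $\lambda_1$. For $\lambda\in[\lambda_2,2\lambda_2]$, apply Lemma 2 to $y=\zeta_\lambda$ and its first $J_1$ increments of length $\lambda_1$. The moment conditions hold because $\nu$ is carried by $\mathcal A$ and $\lambda\le K$. Together with (16) and (17), this gives, with probability at least $1-C\delta$,

$$
X(z+\zeta_\lambda)\ge-\tau/\delta-s+csJ_1\ge(c\Lambda^5-\Lambda^4-1)\tau>2\Lambda\tau.
$$

Define

$$
p(z)=\frac1{\lambda_2}\int_{\lambda_2}^{2\lambda_2}\mathbb P\big(X(z+\zeta_\lambda)\le2\Lambda\tau\big)\,d\lambda.
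$$

We have shown that $\mathbb E[p(Z);X(Z)\le-\delta\tau]\le C\delta$. Since $0\le p\le1$, Cauchy–Schwarz and Lemma 1 give

$$
\mathbb E[p(Z)X_-(Z)]\le\delta\tau+C\sqrt\delta\,\tau\le C\tau/\Lambda^2.\tag{19}
$$

*Step 3: extension to most noise values.* For bounded measurable $f$, the function $\bar f(y)=\mathbb Ef(Z+y)$ is smooth with bounded derivatives. A Gaussian change of measure gives

$$
\bar f(y+v)-\bar f(y)-\langle v,\nabla\bar f(y)\rangle=\mathbb E\big[f(Z+y)\{\ell_v(Z)-1-\langle v,Z\rangle\}\big].
$$

The integral of the left side against $\nu$ is the generator of $\zeta$ applied to $\bar f$. Hence

$$
\frac d{d\lambda}\mathbb Ef(Z+\zeta_\lambda)=\mathbb E[f(Z+\zeta_\lambda)X(Z)].
$$

Take $f=\mathbf 1\{X\le2\Lambda\tau\}$ and integrate over $[\lambda_2,2\lambda_2]$. This gives $|\mathbb E[p(Z)X(Z)]|\le1/\lambda_2\le\delta\tau$. Since $|X|=X+2X_-$, (19) implies

$$
\mathbb E[p(Z)|X(Z)|]\le C\tau/\Lambda^2.
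$$

By Lemma 1,

$$
\mathbb P\big(p(Z)\ge\tfrac12\big)\le\mathbb P\big(|X(Z)|\le\tau/\Lambda\big)+\frac{2\Lambda}\tau\,\mathbb E[p(Z)|X(Z)|]\le\frac C\Lambda.
$$

Thus, outside a set of Gaussian measure $C/\Lambda$, the point $z$ is regular, $X(z)\le\Lambda\tau$, and $p(z)<1/2$. For each such $z$, the premise of (18) holds at some $\lambda(z)\in[\lambda_2,2\lambda_2]$. Consequently,

$$
\mathbb P\big(W(z,\zeta_{\lambda(z)})\ge s\big)\ge\tfrac14.\tag{20}
$$

*Step 4: the actual signal.* Realize $w_1,w_2,\dots$ as the jumps of a rate-one compound Poisson process. Retain each jump with probability $d\nu/d\pi$. The compensated sums of the retained and discarded jumps are independent processes $\zeta$ and $\zeta'$. Let $N$ be the total number of jumps up to time $K/2$, and put

$$
y=\zeta_{K/2}+\zeta'_{K/2}+\frac K2m+\sum_{N<k\le K}w_k.\tag{21}
$$

Then $y=\theta$ unless $N>K$. That event has probability at most $2/K\le C/\Lambda$.

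Condition on $Z=z$, where $z$ satisfies (20). Let $J_2=\lfloor K/(4\lambda_2)\rfloor$. Take $y_1,\dots,y_{J_2}$ to be increments of $\zeta$ over disjoint intervals of length $\lambda(z)$ in $[0,K/2]$.

For $v\in\mathcal A$, we have $J_2\,\mathbb E\langle v,y_1\rangle^2\le\delta$. After $y_i$ is removed from the first term of (21), each of the four terms has second moment at most $\delta$ along $v$, conditionally on $y_i$. For the last term, this holds because, given the process up to time $K/2$, it is a sum of at most $K$ fresh signals. Lemma 2 applies and gives

$$
B(Z,\theta)\ge csJ_2\ge c\Lambda^{37}H
$$

with overall probability at least $1-C/\Lambda$.

The function $V+1$ is the integral of $\ell_v$ against the symmetrization of $\pi$, which dominates $\nu/2$. Since $q\ge0$,

$$
V(Z+\theta)\ge V(Z)+\langle\nabla V(Z),\theta\rangle+\tfrac12B(Z,\theta).
$$

Both $V(Z)$ and $\nabla V(Z)$ have mean zero, so (P) bounds their expected norms by $CH$. The operator norm of $\mathbb E\theta\theta^\top$ is at most $K\|Q\|+K^2|m|^2\le2\Lambda^{12}$. The first two terms thus have expected absolute value at most $C\Lambda^6H$. Their sum exceeds $-\Lambda^7H$ except with probability $C/\Lambda$.

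It follows that $V(Y)>\Lambda^6H$ with probability at least $1-C/\Lambda$. This violates (12) and completes the proof. ∎

### Proof of Theorem 3

Write $b_0=\sqrt{2r\log n}$, so that $h(t)=b_0^2e^{-b_0^2/2}\cosh(b_0t)$. Define

$$
\omega(r)=\begin{cases}1/2-r,&r\le1/4,\\(1-\sqrt r)_+^2,&r>1/4.\end{cases}
$$

For $x<1$ and $r>0$, the numbers $1-x-\omega(r)$ and $r-\rho(x)$ have the same sign. At $u(t)=n^{-y}$ we have $h(t)=n^{2\sqrt{ry}-r+o(1)}$. Maximizing over $y$ gives, for every $r>0$,

$$
\sup_th(t)\min\{u(t),\sqrt{u(t)/n}\}=n^{-\omega(r)+o(1)}.\tag{22}
$$

For $r\le1$, the maximizing exponent is $y=\min(4r,1)$. When $\Sigma=I$, $R(t)$ is comparable to the minimum in (22), so $H=n^{-\omega(r)+o(1)}$.

*Part 1.* Let $u=u(t)\ge1/n$ and $N=n\hat F(u)$. The diagonal terms of (4) give $\mathbb E_0\sqrt N\le nR(t)$. By Theorem 1,

$$
\sqrt{nu}\le\mathbb E_0\sqrt N+\mathbb E_0|N-nu|\le Cn(\log n)^3R(t).
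$$

Hence $\sup_th(t)R(t)\ge n^{-\omega(r)+o(1)}$ for every $\Sigma$. Apply Theorem 2.

*Part 2.* Fix $\varepsilon>0$. Each row of $\Sigma$ has a bounded number of entries exceeding $\varepsilon$. For the other pairs, considering $T_i\pm T_j$ gives

$$
\mathbb P_0(|T_i|\ge t,\ |T_j|\ge t)\le2e^{-t^2/(1+\varepsilon)}.
$$

Jensen's inequality and the bound $R(t)\le u(t)$ imply

$$
R(t)\le C_{\varepsilon,\gamma}\min\{u(t),\sqrt{u(t)/n}\}+2e^{-t^2/(2+2\varepsilon)}\|\Sigma\|/n.
$$

After multiplication by $h(t)$, the last term is at most $2b_0^2n^{\varepsilon r}\|\Sigma\|/n$. Since $\varepsilon$ is arbitrary, Part 1 together with (10), (11) and (22) gives

$$
\sup_th(t)R(t)=n^{o(1)}\max\{n^{-\omega(r)},\|\Sigma\|/n\}.
$$

Finally,

$$
\|\Sigma\|/n=n^{-\min(\gamma,1/2)+o(1)},\qquad(\mathbf 1^\top\Sigma\mathbf 1)^{1/2}/n=n^{-\min(\gamma,1)/2+o(1)}.
$$

The second quantity enters (5) exactly when the signs are unbalanced. Theorem 2 gives the stated boundaries.

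*Part 3.* Let $n_1$ be the number of blocks. Let $\mathbf h\in\mathbb R^{n_1}$ contain the block sums of $h(T_j)$. By (6), $H$ lies between $\rho_0\mathbb E_0|\mathbf h|/n$ and $\mathbb E_0|\mathbf h|/n$.

In block $l$, write $T_j=\sqrt{\rho_0}\,Z_l+\sqrt{1-\rho_0}\,\epsilon_j$ with independent standard normal variables. Let $\bar{\mathbf h}$ be the conditional mean of $\mathbf h$ given the factors $Z_l$. Conditioning replaces $h$ by $1/\rho_0$ times the corresponding function for effect size $\sqrt{\rho_0}\,b_0$. The independent case therefore gives

$$
\mathbb E_0|\bar{\mathbf h}|/n=n_1^{-\omega(r')+o(1)},\qquad r'=\rho_0r/(1-\kappa).
$$

Split $h$ at $t_*=\sqrt{2\log n}$. Conditional independence and Gaussian integration give

$$
\frac{\mathbb E_0|\mathbf h-\bar{\mathbf h}|}n\le\Big(\frac{\mathbb E[h^2(\xi);|\xi|\le t_*]}n\Big)^{1/2}+2\,\mathbb E[h(\xi);|\xi|>t_*]\le n^{-\omega(r)+o(1)}.
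$$

Jensen's inequality and Part 1 supply matching lower bounds for $H$. Thus

$$
H=n^{-\min\{\omega(r),\,(1-\kappa)\omega(r')\}+o(1)}.
$$

The first term of (5) is at most $n_1^{-1/2+o(1)}$ and does not change this exponent. Apply (11) and Theorem 2. ∎

### Proof of Theorem 4

Let $n_0=\lceil n^\kappa\rceil$, and let $P_1$ be the common $p$-value in the block. The null variance of $n\hat F(s)$ is $(n_0^2+n-n_0)s(1-s)$. Hence both the HC and the GHC are deterministic multiples of

$$
S=\sup_{0<s\le1/2}\frac1{n_0}\sum_j\frac{\mathbf 1\{P_j\le s\}-s}{\sqrt{s(1-s)}}.
$$

Since $\alpha>\kappa>1/2$, the signal locations are distinct and avoid the block with probability tending to one. Condition on such locations.

The standardized empirical process of at most $n$ independent uniform variables has supremum norm $O_P(\sqrt{\log\log n})$ (Jaeschke, 1979). The independent null coordinates therefore contribute $o_P(1)$ to $S$, uniformly in $s$.

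The signals contribute at most $\sqrt2\,n_0^{-1}\sum_kP_{j_k}^{-1/2}$ in absolute value. Since $P_j^{-1/2}\le C(1+|T_j|)^{1/2}e^{T_j^2/4}$, this bound has expectation at most $n^{1-\alpha+r-\kappa+o(1)}$, which tends to zero.

Under both hypotheses, $S$ therefore converges in law to

$$
\sqrt{(1-P_1)/P_1}\;\mathbf 1\{P_1\le1/2\},
$$

with $P_1$ uniform. Its distribution function is continuous and strictly increasing near its upper $\eta$-quantile. The powers of the HC and the GHC thus tend to $\eta$. The claim for the digGOF follows from Theorem 3, because $r>\alpha-1/2=\rho(\alpha)$. ∎
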